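\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}

\newtheorem*{mainthm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The martingale equation of mean-variance hedging
under restricted information: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mania, Tevzadze and Toronjadze used a martingale equation to describe the
mean-variance optimal strategy of a hedger who does not fully observe a
continuous price process. We give a short proof of their theorem under their
assumptions: the drift and the quadratic variation are observable, the
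observation filtration is continuous and immersed in the full one, a reverse
H\"older inequality holds, the observed share $\rho^2$ of the variance is less
than one, and the terminal value in the equation is well defined. The equation
is the normal equation of an orthogonal projection, and the one estimate
required follows from Doob's inequality. Uniqueness holds among solutions
whose associated strategy is admissible. This restriction is not written in
the original statement. It is automatic when $\rho^2$ is bounded away from
one, and an example shows that in general it cannot be omitted.
\end{abstract}

\section{Introduction}

Fix a horizon $T<\infty$ and a probability space $(\Omega,\F_T,P)$ with two
filtrations $\G_t\subseteq\F_t$, $t\in[0,T]$, both satisfying the usual
conditions. The discounted price of the traded asset is a continuous
$\F$-semimartingale
\begin{equation}\label{str}
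S_t=S_0+M_t+\int_0^t\lambda_u\,d\la M\ra_u,\qquad
\int_0^T\lambda_u^2\,d\la M\ra_u<\infty\quad\text{a.s.},
\end{equation}
with local martingale part $M$. The hedger sees only $\G$. The admissible
strategies form the class $\Pi(\G)$ of $\G$-predictable processes $\pi$ with
$$
E\int_0^T\pi_u^2\,d\la M\ra_u
+E\Big(\int_0^T|\pi_u\lambda_u|\,d\la M\ra_u\Big)^2<\infty .
$$
Given a capital $x\in\mathbb R$ and a claim $H\in L^2(\F_T)$, the hedger wants
\begin{equation}\label{mvh}
\text{to minimize}\quad E\Big(H-x-\int_0^T\pi_u\,dS_u\Big)^2
\quad\text{over}\quad\pi\in\Pi(\G).
\end{equation}

Quadratic hedging goes back to F\"ollmer and Sondermann \cite{FS}. For
martingale prices, restricted information was treated by Di Masi, Platen and
Runggaldier \cite{DPR} and by Schweizer \cite{Sch}. Pham \cite{Ph} allowed a
drift, with $S$ adapted to $\G$. Mania, Tevzadze and Toronjadze dropped this
adaptedness. They solved (\ref{mvh}) by backward stochastic differential
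equations in \cite{MTT1} and by a single martingale equation in \cite{MTT}.
Later work on restricted information, such as \cite{CCR} and \cite{AS},
addresses other questions, and we know of no second proof of the theorem of
\cite{MTT}. Its hypotheses are the following.

\medskip
A) The processes $\lambda$ and $\la M\ra$ are predictable for $\G$.

B) Martingales of $\G$ remain local martingales in $\F$.

C) Local martingales of $\G$ have continuous paths.

D) For some probability $Q\sim P$ the price $S$ is a local martingale, and the
density process $Z$ of $Q$ satisfies the reverse H\"older inequality
$E(Z_T^2|\F_\tau)\le CZ_\tau^2$, with one constant $C$ for all
$\F$-stopping times $\tau\le T$.
\medskip

A hat denotes the $\G$-optional projection, $\wh\Phi_t=E(\Phi_t|\G_t)$, and we
write $d\wh S=d\wh M+\lambda\,d\la M\ra$. Let $h$ and $h^\G$ be the integrands
in the Galtchouk--Kunita--Watanabe (GKW) decompositions, in the filtration
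$\F$, of $H_t=E(H|\F_t)$ with respect to $M$ and to $\wh M$. Put
\begin{equation}\label{not}
\rho_t^2=\frac{d\la\wh M\ra_t}{d\la M\ra_t},\qquad
\wt h_t=\wh h_t-\rho_t^2\wh{h^\G_t},\qquad
\wt H=\wh H_T-x-\int_0^T\frac{\wt h_t}{1-\rho_t^2}\,d\wh S_t .
\end{equation}
The martingale equation is
\begin{equation}\label{eq}
\wt Y_T=\wt H-\int_0^T
\frac{\lambda_t\wt Y_t+\rho_t^2\wt\psi_t}{1-\rho_t^2}\,d\wh S_t .
\end{equation}
The unknown $\wt Y$ is a square integrable $\G$-martingale, and $\wt\psi$ is
its GKW integrand with respect to $\wh M$. We call a solution
\emph{admissible} if the process
\begin{equation}\label{op}
\pi_t=\frac{\wt h_t+\lambda_t\wt Y_t+\rho_t^2\wt\psi_t}{1-\rho_t^2}
\end{equation}
belongs to $\Pi(\G)$. In section 3 we prove the main theorem of \cite{MTT} in
the following form.

\begin{mainthm}
Suppose that {\rm A)--D)} hold, that $\rho_t^2<1$ for all $t\in[0,T]$, and that
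the integral defining $\wt H$ exists. Then equation $(\ref{eq})$ has exactly
one admissible solution $(\wt Y,\wt\psi)$, and a strategy is optimal for
$(\ref{mvh})$ if and only if it is given by $(\ref{op})$ with this solution.

A solution is admissible if and only if $E\int_0^T\pi_t^2\,d\la\wh M\ra_t<\infty$.
If $\rho^2\le1-\varepsilon$ for a constant $\varepsilon>0$, every solution is
admissible.
\end{mainthm}

Let us compare this with the wording of \cite{MTT}; throughout we refer to its
arXiv version of August 2007. The hypothesis $E\wt H^2<\infty$ made there
includes the existence of $\wt H$, which is all we use. The formulas there are
written for $x=0$. Our sign of $\wt h$ is that of section 3 of \cite{MTT}. The
opposite sign in its introduction is a misprint: if $\G$ is trivial, $S$ is a
Brownian motion, $H=S_T$ and $x=0$, then the optimal strategy is $1=\wh h$.

Finally, \cite{MTT} does not specify any integrability for the stochastic
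integrals. If the $d\wh M$-integrals in (\ref{not}) and (\ref{eq}) are
understood as square integrable martingales, then the solutions are exactly
the admissible ones, and the Theorem gives the original statement. If
arbitrary local integrals are allowed, unrestricted uniqueness is false, as we
show in section 4. Nothing is lost by requiring admissibility. The original
statement asserts that (\ref{op}) is optimal, hence lies in $\Pi(\G)$, so it
cannot hold in any class containing an inadmissible solution.

The proof in \cite{MTT} has three parts. Necessity of (\ref{op}) is derived
through a forward-backward system, solvability of (\ref{eq}) from the
positivity of an operator, and sufficiency by a separate verification. The
integrability of the strategy rests on BMO theory \cite{Kz} and on a norm
inequality quoted from \cite{CKS} and \cite{DMSSS}.

Here all three parts come from one identity, (\ref{key}), which shows that
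(\ref{eq}) and (\ref{op}) express the orthogonality of the hedging error to
all gains from trade. So the equation does not have to be solved separately:
its solution is the conditional expectation of the optimal error. The BMO
theory and the quoted inequality are replaced by Lemma \ref{emb}, which takes
one stopping time and Doob's inequality. Apart from this we use only textbook
stochastic calculus and orthogonal projection in a Hilbert space.

The ingredients have earlier sources. Lemma \ref{fil} is a known filtering
fact, also proved in \cite{MTT}. Identity (\ref{key}) is a bilinear form of the
separation principle \cite[Theorem 3.1]{MTT1}, and its terms occur in the
verification step of \cite{MTT}. The norm equivalence in Corollary \ref{iso} is
due to \cite{DMSSS} (see also \cite{CKS}), and \cite{MTT1} uses the resulting
closedness to obtain an optimal strategy. Lemma \ref{emb} is a weighted Carleson
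embedding. Its stopping argument is the classical one (see
\cite[Theorem 3.1]{TT}), and its change of measure is the one in Lerner's proof
of the weighted maximal inequality \cite{Le} (see \cite{CC} for martingales).
Our contribution is the shorter route through these ideas and the example in
section 4.

\section{Definitions and auxiliary facts}

We write $\theta\cdot M$ for a stochastic integral and $\|\cdot\|$ for the norm
of $L^2(P)$, and set
$$
(\theta,\pi)_M=E\int_0^T\theta_t\pi_t\,d\la M\ra_t,\qquad
\|\theta\|_M^2=(\theta,\theta)_M .
$$
Let $L^2(M,\G)$ be the Hilbert space of $\G$-predictable $\theta$ with
$\|\theta\|_M<\infty$. Strategies are identified $dP\,d\la M\ra$-a.e., and GKW
integrands with respect to $\wh M$ are identified $dP\,d\la\wh M\ra$-a.e.

Recall the basic property of projections \cite[Chapter VI]{DM}. If $A$ is a
continuous $\G$-adapted process of finite variation and $\Phi$ is measurable,
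then
\begin{equation}\label{proj}
E\int_0^T\Phi_t\,dA_t=E\int_0^T\wh\Phi_t\,dA_t ,
\end{equation}
provided that $E\int_0^T|\Phi_t||dA_t|<\infty$, or that $\Phi\ge0$ and $A$
increases. Optional and predictable projections agree $dP\,|dA|$-a.e., and for
integrands such as $\wh h$ we take the predictable version.

\begin{lem}\label{fil}
Under {\rm A)--C)}, $\wh M$ is a continuous local martingale in both
filtrations, $d\la\wh M\ra=\rho^2d\la M\ra$ with a $\G$-predictable
$\rho\in[0,1]$, and
\begin{equation}\label{cond}
E\big((\theta\cdot M)_T\,|\,\G_T\big)=(\theta\cdot\wh M)_T,
\qquad\theta\in L^2(M,\G).
\end{equation}
\end{lem}

\begin{proof}
By A), $\tau_n=\inf\{t:\la M\ra_t\ge n\}\wedge T$ are $\G$-stopping times, and
a.s.\ $\tau_n=T$ for large $n$. For a $\G$-stopping time $\tau\le\tau_n$ we have
$\wh M_\tau=E(M_\tau|\G_\tau)=E(M_{\tau_n}|\G_\tau)$. Thus $\wh M$ stopped at
$\tau_n$ is a square integrable $\G$-martingale, and B), C) give the first
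assertion.

A bounded $\G$-martingale $\zeta$ is an $\F$-martingale by B), so
$$
E\zeta_TM_\tau=E\zeta_\tau M_\tau=E\zeta_\tau\wh M_\tau=E\zeta_T\wh M_\tau .
$$
This is (\ref{cond}) for $\theta=I_{]0,\tau]}$, and hence for linear
combinations of such indicators. For these $\theta$ Jensen's inequality gives
$E\int_0^T\theta^2d\la\wh M\ra\le\|\theta\|_M^2$. The intervals $]0,\tau]$ are
stable under intersection and generate the $\G$-predictable sets. By the
monotone class theorem, $dP\,d\la\wh M\ra\le dP\,d\la M\ra$ on these sets, which
yields $\rho$, and the linear combinations are dense in $L^2(M,\G)$. Both sides
of (\ref{cond}) are now continuous in $\theta$, so (\ref{cond}) holds in general.
\end{proof}

In D) we may replace $Z$ by $Z/Z_0$. So we assume $Z_0=1$, and then
$EZ_T^2\le C$ and $L^2(P)\subseteq L^1(Q)$.

\begin{lem}\label{emb}
Assume {\rm D)}. Let $0\le\xi\in L^2(P)$, and let $U$ be a continuous
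$\F$-adapted process with $|U_t|\le E^Q(\xi|\F_t)$ for every $t$. Then
$$
\|\lambda U\|_M\le2C\|\xi\| .
$$
\end{lem}

\begin{proof}
Since $Z(S-S_0)$ is a local martingale, integration by parts gives
$d\la Z,M\ra=-Z\lambda\,d\la M\ra$. By the GKW decomposition of $Z$ with
respect to $M$, it follows that $Z^2\lambda^2d\la M\ra\le d\la Z\ra$.

Put $R=U/Z$, and for $a>0$ let $\sigma=\inf\{t:R_t^2>a\}\wedge T$. Then
\begin{align*}
E\int_0^TI_{\{R_t^2>a\}}Z_t^2\lambda_t^2\,d\la M\ra_t
&\le E\big(\la Z\ra_T-\la Z\ra_\sigma\big)\\
&=E\big(Z_T^2-Z_\sigma^2\big)\le E\big(Z_T^2I_{\{\sup_tR_t^2>a\}}\big).
\end{align*}
Integrating over $a>0$, we get
\begin{equation}\label{cake}
\|\lambda U\|_M^2\le E\big(Z_T^2\sup_tR_t^2\big).
\end{equation}
Let $P'$ be the probability with $dP'/dP=Z_T^2/EZ_T^2$. By Bayes' rule and D),
$$
|R_t|\le\frac{E(Z_T\xi|\F_t)}{Z_t^2}
\le C\,\frac{E(Z_T\xi|\F_t)}{E(Z_T^2|\F_t)}
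=C\,E^{P'}\Big(\frac{\xi}{Z_T}\,\Big|\,\F_t\Big).
$$
Doob's inequality under $P'$ therefore bounds the right side of (\ref{cake}) by
$4C^2E\big(Z_T^2(\xi/Z_T)^2\big)=4C^2\|\xi\|^2$.
\end{proof}

\begin{cor}\label{iso}
Assume {\rm A)--D)}. Every square integrable $\G$-martingale $Y$ satisfies
\begin{equation}\label{ly}
\|\lambda Y\|_M\le4C\|Y_T\| .
\end{equation}
Moreover $\Pi(\G)=L^2(M,\G)$, and on this space
\begin{equation}\label{norm}
(1+4C)^{-1}\|\pi\|_M\le\|(\pi\cdot S)_T\|\le(1+4C)\|\pi\|_M .
\end{equation}
\end{cor}

\begin{proof}
For (\ref{ly}) apply Lemma \ref{emb} with $U=Y$ and $\xi=\sup_t|Y_t|$, noting
that $\|\xi\|\le2\|Y_T\|$.

Let $\pi\in L^2(M,\G)$. The variable $\eta=\int_0^T|\pi\lambda|\,d\la M\ra$ is
$\G_T$-measurable. For $Y_t=E(\eta\wedge n|\G_t)$, (\ref{proj}) and (\ref{ly})
give
$$
\|Y_T\|^2\le E(Y_T\eta)=(|\pi|,|\lambda|Y)_M\le4C\|\pi\|_M\|Y_T\| .
$$
Letting $n\to\infty$, we find $\|\eta\|\le4C\|\pi\|_M$. This proves that
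$\pi\in\Pi(\G)$, and it gives the upper bound in (\ref{norm}).

The process $X=\pi\cdot S$ is a $Q$-local martingale with
$\sup_t|X_t|\in L^2(P)\subseteq L^1(Q)$, hence a $Q$-martingale. So Lemma
\ref{emb} applies with $U=X$ and $\xi=|X_T|$. In It\^o's formula for $X^2$ the
local martingale has mean zero, because all the other terms are dominated by
integrable variables. Therefore
$$
\|\pi\|_M^2=\|X_T\|^2-2(\pi,\lambda X)_M
\le\|X_T\|^2+4C\|\pi\|_M\|X_T\| ,
$$
which implies $\|\pi\|_M\le(1+4C)\|X_T\|$.
\end{proof}

\section{Mean-variance hedging and the martingale equation}

Assume A)--D). Since $\rho\le1$, the norm $\|h-\rho^2h^\G\|_M$ is finite, and by
(\ref{proj}) $\wt h$ is the orthogonal projection of $h-\rho^2h^\G$ on
$L^2(M,\G)$. Together with (\ref{ly}) this shows that
\begin{equation}\label{int}
\wt h+\lambda Y+\rho^2\psi\in L^2(M,\G)
\end{equation}
for every square integrable $\G$-martingale $Y$ with GKW integrand $\psi$.

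For $\pi\in\Pi(\G)$ define the hedging error and its conditional expectation by
$$
e^\pi=H-x-(\pi\cdot S)_T,\qquad Y_t^\pi=E(e^\pi|\G_t),
$$
and let $\psi^\pi$ be the GKW integrand of $Y^\pi$ with respect to $\wh M$. By
A) and (\ref{cond}),
\begin{equation}\label{term}
Y_T^\pi=\wh H_T-x-(\pi\cdot\wh S)_T .
\end{equation}

\begin{prop}\label{normal}
Under {\rm A)--D)}, problem $(\ref{mvh})$ has exactly one optimal strategy. A
strategy $\pi\in\Pi(\G)$ is optimal if and only if
\begin{equation}\label{foc}
(1-\rho^2)\pi=\wt h+\lambda Y^\pi+\rho^2\psi^\pi .
\end{equation}
\end{prop}

\begin{proof}
By Corollary \ref{iso}, the map $\pi\mapsto(\pi\cdot S)_T$ is injective on
$\Pi(\G)$ and has closed range in $L^2(P)$. Projecting $H-x$ on this range, we
see that there is exactly one optimal strategy. It is characterized by
$E\big(e^\pi(\theta\cdot S)_T\big)=0$ for all $\theta\in\Pi(\G)$.

We compute this expectation for arbitrary $\pi,\theta\in\Pi(\G)$. With
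$N=M-\wh M$ we have $(\theta\cdot S)_T=(\theta\cdot\wh S)_T+(\theta\cdot N)_T$.
The first summand is $\G_T$-measurable. By (\ref{cond}) the second is
orthogonal to $L^2(\G_T)$, in particular to $x+\int_0^T\pi\lambda\,d\la M\ra$.
Hence
$$
E\big(e^\pi(\theta\cdot S)_T\big)=E\big(Y_T^\pi(\theta\cdot\wh S)_T\big)
+E\big(H(\theta\cdot N)_T\big)-E\big((\pi\cdot M)_T(\theta\cdot N)_T\big).
$$
The three terms are
\begin{align}
E\big(Y_T^\pi(\theta\cdot\wh S)_T\big)
 &=(\theta,\lambda Y^\pi+\rho^2\psi^\pi)_M,\label{t1}\\
E\big(H(\theta\cdot N)_T\big)
 &=(\theta,h-\rho^2h^\G)_M=(\theta,\wt h)_M,\label{t2}\\
E\big((\pi\cdot M)_T(\theta\cdot N)_T\big)
 &=(\theta,\pi-\rho^2\pi)_M.\label{t3}
\end{align}
In (\ref{t1}) we used (\ref{proj}) for the drift of $\theta\cdot\wh S$ and the
GKW decomposition of $Y^\pi$ for its martingale part. In (\ref{t2}) we used the
two GKW decompositions of $H$. In (\ref{t3}) we used the It\^o isometry and the
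equality
$E\big((\pi\cdot M)_T(\theta\cdot\wh M)_T\big)
=E\big((\pi\cdot\wh M)_T(\theta\cdot\wh M)_T\big)$,
which follows from (\ref{cond}). Altogether,
\begin{equation}\label{key}
E\big(e^\pi(\theta\cdot S)_T\big)
=\big(\theta,\;\wt h+\lambda Y^\pi+\rho^2\psi^\pi-(1-\rho^2)\pi\big)_M .
\end{equation}
By (\ref{int}) the second argument lies in $L^2(M,\G)=\Pi(\G)$. So (\ref{key})
vanishes for all $\theta\in\Pi(\G)$ exactly when (\ref{foc}) holds.
\end{proof}

\begin{proof}[Proof of the Theorem]
Let $\wt Y$ be a square integrable $\G$-martingale with GKW integrand
$\wt\psi$, and define $\pi$ by (\ref{op}). Adding the integrals in (\ref{not})
and (\ref{eq}), we rewrite equation (\ref{eq}) as
$$
\wt Y_T=\wh H_T-x-(\pi\cdot\wh S)_T .
$$
If $\pi\in\Pi(\G)$, then by (\ref{term}) this says that
$(\wt Y,\wt\psi)=(Y^\pi,\psi^\pi)$, and for this pair (\ref{op}) is the same as
(\ref{foc}). Thus the admissible solutions of (\ref{eq}) are precisely the
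pairs $(Y^\pi,\psi^\pi)$ with $\pi\in\Pi(\G)$ satisfying (\ref{foc}). By
Proposition \ref{normal} there is exactly one such $\pi$, namely the optimal
strategy. This proves the first part.

For any solution, $(1-\rho^2)\pi\in L^2(M,\G)$ by (\ref{int}). If
$\rho^2\le1-\varepsilon$, it follows that $\pi\in L^2(M,\G)=\Pi(\G)$. In general
$\rho|\pi|\le|\pi|\le(1-\rho^2)|\pi|+\rho|\pi|$, so $\pi\in\Pi(\G)$ if and only
if $\|\rho\pi\|_M^2=E\int_0^T\pi^2d\la\wh M\ra$ is finite.
\end{proof}

\begin{rem}
Take $x=0$ and $H=\zeta\in L^2(\G_T)$. Then $\wt h=0$ by (\ref{t2}), and
$\wt H=\zeta$. So under A)--D) and $\rho^2<1$, equation (\ref{eq}) with any
terminal value $\zeta\in L^2(\G_T)$ has exactly one solution whose integrand is
in $\Pi(\G)$. The optimal strategy $\pi$ does at least as well as the zero
strategy, whence $\|\wt Y_T\|\le\|e^\pi\|\le\|\zeta\|$. This is the bound in
\cite[Theorem 3.1]{MTT}.
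\end{rem}

\section{A diffusion market model with two solutions}

This section is not needed for the proof. It shows that the word
``admissible'' cannot be removed from the Theorem, even if $\wt H=0$ and $\rho$
is continuous.

Let $T=1$, and let $w$, $w^\bot$ be independent Brownian motions. Let $\F$ be
the augmented filtration of $(w,w^\bot)$ and $\G$ that of $w$. Put
$$
\tau=\inf\Big\{t<1:\int_0^t\frac{dw_u}{\sqrt{1-u}}=-1\Big\}.
$$
The integral is a Brownian motion run with the clock $-\log(1-t)$, so $\tau<1$
a.s. Define
$$
\rho_t=\sqrt{t\wedge\tau},\qquad
S_t=M_t=\int_0^t\rho_u\,dw_u+\int_0^t\sqrt{1-\rho_u^2}\,dw_u^\bot .
$$
Then $\la M\ra_t=t$, $\lambda=0$ and $\wh M=\rho\cdot w$. Conditions A)--D) hold
with $Q=P$, and $\rho_t^2<1$ for all $t\in[0,1]$.

For $H=0$ and $x=0$ we have $\wt h=0$ and $\wt H=0$. The optimal strategy is
zero, and $(0,0)$ solves (\ref{eq}). Consider also
$$
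\wt Y_t=1+\int_0^{t\wedge\tau}\sqrt{1-u}\,dw_u,\qquad
\wt\psi_t=\sqrt{\frac{1-t}{t}}\;I_{\{0<t\le\tau\}} .
$$
The process $\wt Y=1+\wt\psi\cdot\wh M$ is a square integrable $\G$-martingale,
and
$$
\wt Y_1+\int_0^1\frac{\rho_t^2\wt\psi_t}{1-\rho_t^2}\,d\wh M_t
=1+\int_0^\tau\Big(\sqrt{1-t}+\frac{t}{\sqrt{1-t}}\Big)dw_t
=1+\int_0^\tau\frac{dw_t}{\sqrt{1-t}}=0 .
$$
So $(\wt Y,\wt\psi)$ is a second solution of (\ref{eq}). It is not admissible,
since $(\pi\cdot\wh M)_1=-\wt Y_1$ has mean $-1$ and hence $\pi\cdot\wh M$ is not
a martingale.

\end{document}
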